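\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\rt}{\mathrel{:\joinrel\cdot}}
\newcommand{\Jus}{\mathit{Jus}}

\title[A representation theorem for analogical proportions]{A Representation Theorem for Strongly Reflexive Analogical Proportions on Infinite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Analogical proportions $a:b::c:d$ can be described by axioms, following Lepage, or derived from the operations of an algebra, following Anti\'c. We connect the two approaches by a representation theorem. A quaternary relation on an infinite set is the proportion relation of an algebra on that set with all elements named if and only if it satisfies reflexivity, symmetry, inner symmetry, inner reflexivity, and strong reflexivity. One binary operation always suffices, and no elements are added. On infinite sets of at most continuum cardinality no constants are needed, and the proportions across countably many such domains can be prescribed simultaneously. A relation on binary strings satisfying these axioms comes from a polynomial-time operation if and only if it is $\Pi^0_3$. Moreover, under a weak form of strong reflexivity, an infinite algebra has a transitive proportion relation if and only if it has the same proportions as an idempotent algebra. The representation theorem fails on a three-element set.
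\end{abstract}
\maketitle

\section{Introduction}

Analogy is a basic means of carrying knowledge from one situation to another, and its simplest unit is the proportion $a:b::c:d$. There are two ways of giving this expression a meaning. In the axiomatic approach of \citet{Lepage03}, a model of analogy is any quaternary relation obeying a few postulates. In the algebraic approach of \citet{Antic22}, every algebra carries a canonical proportion relation. Roughly, $a:b::c:d$ holds when the set of rewrite rules producing both $a\to b$ and $c\to d$ is as large as possible. The algebraic framework has so far been assessed by comparing it with one established model at a time. This paper asks which models it can express at all. The following example shows that the question is informative only if we ask for \emph{exact} agreement.

\begin{example}
The algebra $(\mathbb Z,+,-,\mathbb Z)$, in which every integer is a constant, accepts all difference proportions $a-b=c-d$ \citep{Antic22}. But it accepts almost everything else as well. If $a\neq c$ and $b\neq d$, then both sides of the rule
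\[
a+(c-a)z\to b+(d-b)z
\]
are injective, and the substitutions $z=0$ and $z=1$ yield $a:b::c:d$. It is easy to justify the proportions one wants. The difficulty is that operations compose, and their compositions justify proportions one does not want.
\end{example}

We show that on infinite sets this difficulty can always be overcome. Call a quaternary relation \emph{admissible} if it satisfies reflexivity, symmetry, inner symmetry, inner reflexivity, and strong reflexivity (Definition~\ref{def:adm}). These laws hold in every algebra in which all elements are named by constants. Our Representation Theorem~\ref{thm:rep} proves the converse: \emph{every admissible relation on an infinite set $A$ is exactly the proportion relation of an algebra $(A,\cdot,A)$ with a single binary operation.} Hence the five axioms are sound and complete for infinite algebras with named elements. This covers laws of every logical form, including those which assert that an analogical equation has a solution.

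A distinctive feature of the algebraic framework is that it compares elements of different domains. Theorem~\ref{thm:cross} shows that an admissible relation within and across countably many infinite domains, each of at most continuum cardinality, is realized by one binary operation on each domain, without any constants. In particular, every reflexive model of Lepage's axioms on such a domain is an instance of the algebraic framework. So is the following relation, which has no apparent algebraic content.

\begin{example}\label{exa:embedding}
Take the words over a finite alphabet as one domain and $\mathbb R^n$ as another. Let $E$ map words injectively to vectors, and let $E$ be the identity on vectors. Fix $\varepsilon>0$, and accept $a:b::c:d$ iff the four points form an approximate parallelogram:
\[
\|(Eb-Ea)-(Ed-Ec)\|\leq\varepsilon\min\{\|Ea-Ec\|,\|Eb-Ed\|\}.
\]
This relation is admissible, though not transitive. By Theorem~\ref{thm:cross}, there are a binary operation on words and a binary operation on vectors whose analogical proportions are precisely these.
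\end{example}

The construction is effective. An admissible relation on binary strings is the proportion relation of finitely many computable operations iff it is that of one polynomial-time operation, and this happens iff the relation is $\Pi^0_3$ (Theorem~\ref{thm:eff}).

\citet[\S4.3]{Antic22} asks in which algebras proportions are transitive. We show that all idempotent algebras have this property. Conversely, a transitive infinite algebra has the same proportions as an idempotent one, provided that every equation $a:b::a:x$ has as many non-solutions as the algebra has elements (Theorem~\ref{thm:trans}). The proviso holds whenever all elements are named.

Finally, \S\ref{sec:limits} shows that the cardinality assumptions cannot be dropped. Theorem~\ref{thm:rep} fails on three elements, and Theorem~\ref{thm:cross} fails above the continuum.

\section{Preliminaries}

\subsection{Analogical Proportions}

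We recall the definitions of \citet{Antic22}. A \emph{rule} $s\to t$ is a pair of terms such that all variables of $t$ occur in $s$. An \emph{arrow} of a set $A$ is a pair $p=a\to b$ of its elements, and we put $p^{-1}:=b\to a$. A rule $s\to t$ \emph{justifies} $a\to b$ in an algebra $\mathfrak A$ iff $s(\mathbf e)=a$ and $t(\mathbf e)=b$ for some tuple $\mathbf e$ from $\mathfrak A$, called a \emph{witness}. We write $\Jus(p)$ for the set of rules justifying $p$ in the algebra to which $p$ belongs. A rule is \emph{trivial} in a pair $(\mathfrak A,\mathfrak B)$ of algebras of the same language iff it justifies all arrows of both.

\begin{definition}\label{def:prop}
Let $p=a\to b$ be an arrow of $\mathfrak A$ and $q=c\to d$ an arrow of $\mathfrak B$. The \emph{arrow proportion} $p\rt q$ holds iff
\begin{enumerate}
\item[(a)] all rules in $\Jus(p)\cup\Jus(q)$ are trivial, or
\item[(b)] $\Jus(p)\cap\Jus(q)$ contains a non-trivial rule and is not properly contained in $\Jus(p)\cap\Jus(c\to d')$ for any $d'\in B$.
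\end{enumerate}
The \emph{analogical proportion} $a:b::c:d$, also written $p::q$, holds in $(\mathfrak A,\mathfrak B)$ iff
\[
p\rt q,\qquad q\rt p,\qquad p^{-1}\rt q^{-1},\qquad q^{-1}\rt p^{-1}
\]
all hold. For $\mathfrak A=\mathfrak B$ we obtain the \emph{proportion relation} of $\mathfrak A$.
\end{definition}

\begin{lemma}[Comparison Lemma]\label{lem:comp}
Let $p$ and $q=c\to d$ be as above.
\begin{enumerate}
\item If $|B|\geq2$ and $\Jus(p)\cap\Jus(q)\not\subseteq\Jus(c\to e)$ for every $e\neq d$, then $p\rt q$ holds.
\item If $\Jus(p)\cap\Jus(q)\subsetneq\Jus(p)\cap\Jus(c\to d')$ for some $d'$, then $p\rt q$ fails.
\item If $\Jus(p)=\Jus(q)$, then $p\rt q$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Maximality is immediate, and a common justification of $p$ and $q$ outside $\Jus(c\to e)$ is non-trivial. (2) Clause (b) fails. A rule in the difference of the two sets justifies $p$ but not $q$, so clause (a) fails too. (3) If clause (a) fails, then clause (b) holds, because every competing set is contained in $\Jus(p)$.
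\end{proof}

\subsection{Axioms}

We treat quaternary relations as binary relations between arrows. Given a family of pairwise disjoint sets, called \emph{domains}, an arrow always has both of its elements in one domain.

\begin{definition}\label{def:adm}
A relation $\sim$ between the arrows of one or several domains is \emph{admissible} iff it satisfies
\begin{align*}
&p\sim p&&\text{(reflexivity)},\\
&p\sim q\ \Rightarrow\ q\sim p&&\text{(symmetry)},\\
&p\sim q\ \Rightarrow\ p^{-1}\sim q^{-1}&&\text{(inner symmetry)},\\
&(a\to a)\sim(c\to c)&&\text{(inner reflexivity)},\\
&(a\to b)\sim(a\to d)\ \Rightarrow\ b=d&&\text{(strong reflexivity)}.
\end{align*}
\end{definition}

Every proportion relation satisfies the first four axioms, as well as \emph{determinism}: $a:a::a:d$ implies $d=a$ \citep[Theorem 28]{Antic22}. We call an algebra \emph{named} iff each of its elements is the value of a constant symbol. We write $(A,\cdot,K)$ for $(A,\cdot)$ expanded by constants for the elements of $K\subseteq A$.

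\begin{fact}\label{fact:sound}
The proportion relation of a named algebra is admissible.
\end{fact}
\begin{proof}
For $d\neq b$, the ground rule $a\to b$ does not justify the arrow $a\to d$. So $a:b::a:d$ fails by Lemma~\ref{lem:comp}(2) with $d'=b$.
\end{proof}

\section{Representation Theorems}

\begin{theorem}[Representation Theorem]\label{thm:rep}
For a relation $\sim$ between the arrows of an infinite set $A$, the following are equivalent:
\begin{enumerate}
\item $\sim$ is admissible.
\item $\sim$ is the proportion relation of a named algebra with universe $A$.
\item $\sim$ is the proportion relation of $(A,\cdot,A)$ for some binary operation $\cdot$ on $A$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Cross-Domain Representation Theorem]\label{thm:cross}
Let $\sim$ be an admissible relation on at most countably many pairwise disjoint infinite domains, each of cardinality at most $2^{\aleph_0}$. Then every domain carries a binary operation such that the following hold:
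\begin{enumerate}
\item For all domains $A,B$, possibly equal, and all arrows $p$ of $A$ and $q$ of $B$, we have $p::q$ in $((A,\cdot),(B,\cdot))$ iff $p\sim q$.
\item For every domain $A$ and every $K\subseteq A$, the proportion relation of $(A,\cdot,K)$ is the restriction of $\sim$ to $A$.
\end{enumerate}
\end{theorem}

The proofs occupy the next two sections. We first record two consequences.

\begin{corollary}\label{cor:Lepage}
Let $\aleph_0\leq|A|\leq2^{\aleph_0}$. Every quaternary relation on $A$ satisfying reflexivity, symmetry, strong reflexivity, and central permutation $(a:b::c:d\Rightarrow a:c::b:d)$ is the proportion relation of a single binary operation on $A$.
\end{corollary}
\begin{proof}
Central permutation turns reflexivity into inner reflexivity. Applying central permutation, symmetry, and central permutation in turn gives inner symmetry. Now use Theorem~\ref{thm:cross}.
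\end{proof}

This includes every reflexive model of Lepage's axioms on such a set. Examples are the parallelogram model on $\mathbb R^n$ \citep{Rumelhart73} and, for each fixed real $\rho\neq0$, the model $a^\rho+d^\rho=b^\rho+c^\rho$ on the positive reals \citep{Lepage24}. If a model is not strongly reflexive, we can still match it outside the degenerate quadruples.

\begin{corollary}\label{cor:nondeg}
Let $\aleph_0\leq|A|\leq2^{\aleph_0}$, and let $\sim$ be a relation on the arrows of $A$ satisfying symmetry, inner symmetry, and inner reflexivity. For some binary operation on $A$, we have $a:b::c:d$ iff $(a\to b)\sim(c\to d)$, whenever $a\neq c$ and $b\neq d$.
\end{corollary}
\begin{proof}
Remove from $\sim$ all quadruples with $a=c$ or $b=d$, and then add all instances of reflexivity. The result is admissible.
\end{proof}

\section{The Construction}\label{sec:construction}

Fix an admissible relation $\sim$. We treat two cases in parallel. The \emph{constant-free case} is the setting of Theorem~\ref{thm:cross}. In the \emph{named case} there is a single domain $A$, of arbitrary infinite cardinality.

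The idea is as follows. We make no attempt to prevent unwanted justifications. Instead, we defeat an unwanted proportion $a:b::c:d$ by a \emph{competitor} $d'$, a copy of $d$ such that $c\to d'$ inherits every rule justifying both $a\to b$ and $c\to d$. The wanted proportions are protected by special rules called \emph{tests}. Although inheritance affects rules of every shape, we will be able to bound its effect on the tests.

\subsection{Graded Magmas}

\begin{definition}
A \emph{graded magma} is a set $S$ with a binary operation and with maps $\pi:S\to S$ and $\deg:S\to\mathbb Z$ such that
\[
\pi\pi x=\pi x,\qquad\deg\pi x=\deg x,\qquad x\cdot y=\pi x\cdot\pi y,\qquad\deg(x\cdot y)>\max\{\deg x,\deg y\}.
\]
We call $\pi x$ the \emph{root} of $x$, and we call $x$ \emph{a root} iff $\pi x=x$.
\end{definition}

The maps $\pi$ and $\deg$ serve only as bookkeeping and do not belong to the language. Elements with the same root are interchangeable as arguments of the operation, but they remain distinct as its values.

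A \emph{polynomial} over $S$ is a term with constants from $S$. It is \emph{ground} iff it contains no variable, and it is a \emph{product} iff it is neither a variable nor a constant. We write $[v,w]$ for the term with factors $v$ and $w$, to distinguish it from a value $v\cdot w$. The \emph{reduced form} of a non-ground polynomial is obtained by replacing each maximal ground subterm by the root of its value. It has the same variables, and it induces the same function on $S$ and on every graded magma extending $S$.

For each domain $A$ we will build a chain $S_0\subseteq S_1\subseteq\cdots$ of graded magmas with union $A$. All domains are treated simultaneously. An element or arrow is \emph{born} at the first stage at which it is present. The magma $S_0$ is the free magma on $|A|$ generators. All its elements are roots, and $\deg[v,w]:=1+\max\{\deg v,\deg w\}$.

\subsection{Tests and Gates}

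We use an index set $I$ and polynomials $\tau_i$, $i\in I$.
\begin{itemize}
\item In the constant-free case, let $I:=\{1,2,\ldots\}$, $\tau_1(z):=[z,z]$, and $\tau_{i+1}(z):=[\tau_i(z),\tau_i(z)]$. The generators of $S_0$ have degree $0$.
\item In the named case, let $I:=\mathbb N\times A$. The generators of $S_0$ are distinct elements $k_i$, $i\in I$, with $\deg k_{(n,\xi)}:=-n$, and $\tau_i(z)$ is the constant $k_i$.
\end{itemize}
The $i$th \emph{test} is the rule $f_i\to g_i$, where
\[
f_i(z):=[z,\tau_i(z)]\qquad\text{and}\qquad g_i(z):=[\tau_i(z),z].
\]

A family $(H_r)$ of subsets of a set is \emph{independent} iff, for any disjoint finite sets $P,Q$ of indices, infinitely many points lie in all $H_r$ with $r\in P$ and in no $H_r$ with $r\in Q$. Every infinite set $X$ has an independent family of $2^{|X|}$ subsets \citep{Hausdorff36}. We assign sets $I_r\subseteq I$ to the arrows $r$ so that $(I_r)$ is independent. In the constant-free case there are at most $2^{\aleph_0}$ arrows, and any such assignment will do. In the named case, we take an independent family $(H_r)$ of subsets of $A$ and, when $r=a\to b$ is born, put
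\[
I_r:=\{(n,\xi)\mid\xi\in H_r\text{ and }-n<\min\{\deg a,\deg b\}\}.
\]
This family is independent too, since $n$ may be taken arbitrarily large.

A \emph{$(p,q)$-rule} is a rule in the language $\{\cdot\}$ which may also contain constants from $A$ in case $p$ and $q$ lie in the same domain $A$. For all arrows $p\neq q$ and all $m\in\mathbb N$, fix a set $G(p,q,m)$ of $(p,q)$-rules, called a \emph{gate}, such that
\begin{equation}\label{equ:gate}
\begin{aligned}
p\sim q\quad&\Rightarrow\quad G(p,q,m)\text{ is finite for every }m,\\
p\not\sim q\quad&\Rightarrow\quad G(p,q,m)\text{ contains all $(p,q)$-rules for some }m.
\end{aligned}
\end{equation}
For Theorems~\ref{thm:rep} and~\ref{thm:cross}, one may take every gate to be empty or full. The extra freedom is used in \S\ref{sec:eff}.

\subsection{Requests}

Let $S$ be the current stage of a domain $A$. We pass to the next stage by granting \emph{requests}. Three kinds are available, and all elements mentioned in them must already be present.

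\begin{enumerate}
\item A \emph{copy request} is a triple $(p,q,m)$ with $p\neq q$ and $m\in\mathbb N$, where $q=c\to d$ is an arrow of $S$ with $\deg d\leq\deg c$, and the domain of $p$ has cardinality at most $|A|$. It creates a new element $d'$, called a \emph{copy for} $(p,q,m)$, with $\pi d':=\pi d$ and $\deg d':=\deg d$.

\item A \emph{test request} is a pair $(r,i)$, where $r=a\to b$ is an arrow of $S$ and $i\in I_r$. It creates a new variable $z$ and the equations
\[
f_i(z)=a,\qquad g_i(z)=b.
\]

\item A \emph{witness request} consists of a copy $d'\in S$ for some $(p,q,m)$ with $q=c\to d$, a rule in $G(p,q,m)$ which justifies both $p$ and $q$ at the current stage, and a witness $\mathbf e$ for $q$. We require that the two sides of the rule be non-ground products whose reduced forms $s$ and $t$ are distinct. The request creates new variables $\mathbf z$, in which we write $s$ and $t$. Let $s^\circ$ arise from $s$ by replacing every occurrence of $t$ by the constant $d$. The equations of the request are
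\[
t=d',\qquad\hat s=c,
\]
where $\hat s$ is the reduced form of $s^\circ$. The second equation is omitted if $s^\circ$ is ground.
\end{enumerate}
Different requests receive disjoint sets of variables. Every left-hand side of an equation is a reduced non-ground product.

\begin{lemma}\label{lem:overlap}
If a request has two equations, then neither left-hand side is a subterm of the other. If the left-hand sides of a witness request have the form $[v,w]$ and $[w,v]$, then $\hat s=s$.
\end{lemma}
\begin{proof}
The left-hand sides of a test request are distinct and of equal length. Consider a witness request. Since $t(\mathbf e)=d$, the value at $\mathbf e$ of any proper subterm of $t$ has degree below $\deg d$. On the other hand, $\hat s(\mathbf e)=s(\mathbf e)=c$ and $\deg c\geq\deg d$. So $\hat s$ is not a proper subterm of $t$.

Call an occurrence of a constant in $\hat s$ \emph{new} iff it replaces a subterm of $s$ containing $t$. New constants have degree at least $\deg d$, so they do not occur in $t$. A subterm of $\hat s$ either contains a new constant or is a subterm of $s$ in which $t$ does not occur. In both cases it differs from $t$.

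Finally, $[v,w]$ and $[w,v]$ contain the same constants. If these terms are $t$ and $\hat s$, then $\hat s$ has no new constant, and so $\hat s=s$.
\end{proof}

\subsection{Extensions}

Given a set of requests to be granted, let $S'$ consist of $S$, the new copies, and all reduced non-ground polynomials over $S$ in the new variables. These polynomials are declared to be roots. For roots $v,w$ which are not both in $S$, put
\[
v\cdot w:=\begin{cases}x&\text{if $[v,w]=x$ is an equation of a granted request,}\\ [v,w]&\text{otherwise.}\end{cases}
\]
In the second case we call the product \emph{formal}. All products in $S_0$ count as formal as well. Products in $S$ keep their values, and in general $x\cdot y:=\pi x\cdot\pi y$. An element is a formal product of two roots in at most one way.

For a new polynomial, put $\deg[v,w]:=1+\max\{\deg v,\deg w\}$. The variables of a witness request get the degrees $\deg z_j:=\deg e_j$. The variable $z$ of a test request $(a\to b,i)$ gets a degree so low that the polynomials $z$ and $\tau_i(z)$ have smaller degree than both $a$ and $b$. In the named case this is possible by the definition of $I_{a\to b}$.

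\begin{lemma}[Extension Lemma]\label{lem:ext}
$S'$ is a graded magma extending $S$. For each granted test request $(r,i)$, the $i$th test justifies $r$ in $S'$. For each granted witness request, its rule justifies $c\to d'$ in $S'$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:overlap} and the disjointness of the variables, the left-hand sides are pairwise distinct, and none is a proper subterm of another. So the operation is well defined. Evaluate each new variable at itself. Then every proper subterm of a left-hand side evaluates to itself, and every left-hand side evaluates to its right-hand side. This settles the test requests.

For a witness request we get $t(\mathbf z)=d'$. All occurrences of $t$ in $s$ are proper and $\pi d'=\pi d$, so $s(\mathbf z)=s^\circ(\mathbf z)$. If $s^\circ$ is ground, this value is $s^\circ(\mathbf e)=c$. Otherwise it is $\hat s(\mathbf z)=c$.

It remains to verify the degree inequality for products given by an equation $[v,w]=x$. For test requests it holds by the choice of $\deg z$. For a witness request, induction shows that every reduced polynomial $u$ in $\mathbf z$ has $\deg u\leq\deg u(\mathbf e)$. Hence
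\[
\deg x=\deg(v(\mathbf e)\cdot w(\mathbf e))>\max\{\deg v,\deg w\}.\qedhere
\]
\end{proof}

Call the resulting system of chains \emph{complete} iff the union of each chain is the whole domain and every request that becomes available is eventually granted.

\begin{lemma}\label{lem:complete}
A complete system of chains exists.
\end{lemma}
\begin{proof}
Partition each domain $A$ into sets $A_0,A_1,\ldots$ of cardinality $|A|$, and identify $S_0$ with $A_0$. At every step grant all available requests. There are at most $|A|$ of them for the domain $A$, because there are only countably many domains and copy requests obey a cardinality condition. There are at least $|A|$ test requests. So $S_{k+1}\setminus S_k$ has cardinality $|A|$, and we identify it with $A_{k+1}$. Any bijection will do, since the sets $I_r$ and the gates are consulted only for elements which are already present.
\end{proof}

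\section{Proof of the Representation Theorems}\label{sec:proof}

Fix any complete system of chains. Each domain is now a graded magma, and every finite computation in it takes place at some finite stage.

\subsection{Competitors}

\begin{lemma}[Competitor Lemma]\label{lem:competitor}
Let $p=a\to b$ and $q=c\to d$ satisfy $p\not\sim q$, $b\neq d$, and $\deg d\leq\deg c$. Suppose that the domain of $p$ is not larger than that of $q$. Then there is an element $d'$, born after $q$, such that every $(p,q)$-rule justifying both $p$ and $q$ also justifies $c\to d'$.
\end{lemma}
\begin{proof}
By \eqref{equ:gate}, choose $m$ such that $G(p,q,m)$ contains all $(p,q)$-rules. Let $d'$ be a copy for $(p,q,m)$, and let $s\to t$ be a $(p,q)$-rule justifying $p$ and $q$.

The term $t$ is not ground, since $b\neq d$ and constants are allowed only within a single domain. Hence $s$ is not ground either. Their reduced forms differ, for otherwise $a=b$ and $c=d$, and inner reflexivity would give $p\sim q$. If $s$ were a variable, then $t$ would be a product containing it, and so $\deg d>\deg c$. Thus $s$ is a product.

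If $t$ is a variable, change its value from $d$ to $d'$ in a witness for $q$. This does not change the value of the product $s$, so we obtain a witness for $c\to d'$. If $t$ is a product, then a witness request for $d'$ and $s\to t$ eventually becomes available, and Lemma~\ref{lem:ext} applies.
\end{proof}

\subsection{Separation by Tests}

For an arrow $r$, let $J(r)$ be the set of all $i\in I$ such that the $i$th test justifies $r$. The test requests ensure that $I_r\subseteq J(r)$. The next lemma is the heart of the proof. Up to finitely many exceptions, any further test justifying $r$ is inherited from one fixed pair of older, unrelated arrows.

\begin{lemma}[Test Lemma]\label{lem:test}
For every arrow $r$ there is a finite set $F_r\subseteq I$ such that one of the following holds:
\begin{enumerate}
\item $J(r)\subseteq I_r\cup F_r$.
\item $J(r)\subseteq I_r\cup F_r\cup(J(p_r)\cap J(q_r))$ for some arrows $p_r\not\sim q_r$, both born before $r$.
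\end{enumerate}
\end{lemma}
\begin{proof}
Let $i\in J(r)$, with witness $y$. As $f_i$ and $g_i$ are products, we may assume that $y$ is a root. Let $y'$ be the root of the value of $\tau_i$ at $y$, so that
\[
r=y\cdot y'\to y'\cdot y.
\]
The pair $(y,y')$ determines $i$. Indeed, in the constant-free case the degree of the value of $\tau_i$ at $y$ increases strictly with $i$, and in the named case $y'=k_i$. Each element of $r$ is a formal product in at most one way. So at most two indices $i$ have such a witness for which $y\cdot y'$ or $y'\cdot y$ is formal. Put these indices into $F_r$.

Suppose that neither product is formal. Then $y$ is born at some stage $k\geq1$, so it is a polynomial over $S_{k-1}$ containing a variable. Also $y'\in S_k$. We have $y'\neq y$, by degree in the constant-free case and because $y'\in S_0$ in the named case. The terms $[y,y']$ and $[y',y]$ are therefore distinct left-hand sides with a common variable. They are the two left-hand sides of a single request.

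We claim that these terms are literally $f_i(y)$ and $g_i(y)$. This is clear in the named case. In the constant-free case, the only left-hand sides containing a variable of $y$ are $[y,y']$ and $[y',y]$, and each has two different factors. So none of the terms $\tau_j(y)$ is a left-hand side. All squarings in the evaluation of $\tau_i$ at $y$ are thus formal, and $y'$ is the term $\tau_i(y)$, as claimed.

The unordered pair of terms $\{f_i(y),g_i(y)\}$ determines $y$ and $i$, since $y$ is the shorter factor in the constant-free case and the non-ground factor in the named case. If our request is a test request, it is therefore $(r,i)$, and $i\in I_r$.

Otherwise it is a witness request for a copy $d'$ for some $(p,q,m)$, where $q=c\to d$. By Lemma~\ref{lem:overlap} we have $\hat s=s$. Since the rule of the request justifies $p$ and $q$, evaluating the polynomial $y$ at their witnesses shows that one of the following holds:
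\begin{align*}
&s=f_i(y),\quad t=g_i(y),\quad r=c\to d',\quad i\in J(p)\cap J(q);\\
&s=g_i(y),\quad t=f_i(y),\quad r=d'\to c,\quad i\in J(p^{-1})\cap J(q^{-1}).
\end{align*}
The element $d'$ is born after $c$. Hence $r$ alone determines $d'$, the triple $(p,q,m)$, and which of the two lines applies.

If $p\sim q$, then $G(p,q,m)$ is finite. The reduced forms of the sides of a rule do not depend on the stage, so each rule accounts for at most one index $i$. We add these indices to $F_r$ and obtain (1). If $p\not\sim q$, then also $p^{-1}\not\sim q^{-1}$. All four arrows are born before $d'$, and we obtain (2). If witness requests contribute no index to $J(r)$, then (1) holds.
\end{proof}

\begin{lemma}[Separation Lemma]\label{lem:sep}
Let $p\sim q$, possibly with $p=q$, and let $r\notin\{p,q\}$. Let $P$ be a finite, possibly empty, set of arrows born after $r$. Then some test justifies $p$, $q$, and all arrows in $P$, but does not justify $r$.
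\end{lemma}
\begin{proof}
For each arrow $x$ fix one of the alternatives of Lemma~\ref{lem:test}. If it is the second, call $p_x$ and $q_x$ the \emph{parents} of $x$. Let $U$ be the least set which contains $r$ and is closed under taking parents. Parents are born earlier than their children, so $U$ is finite and disjoint from $P$. Put $Q:=U\setminus\{p,q\}$. By independence, choose
\[
i\in\bigcap_{x\in P\cup\{p,q\}}I_x\ \setminus\ \bigcup_{x\in Q}(I_x\cup F_x).
\]
The $i$th test justifies $p$, $q$, and the arrows in $P$. Suppose that it justifies some $x\in Q$, and take such an $x$ born as early as possible. By Lemma~\ref{lem:test}, $x$ has parents and the test justifies both. They lie in $U$ and, by the choice of $x$, not in $Q$. So they lie in $\{p,q\}$. This gives $p_x\sim q_x$, a contradiction. Since $r\in Q$, the lemma follows.
\end{proof}

\subsection{Wanted and Unwanted Proportions}

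\begin{proof}[Proof of Theorems~\ref{thm:rep} and~\ref{thm:cross}]
In Theorem~\ref{thm:rep}, the implication (3)$\Rightarrow$(2) is trivial, and (2)$\Rightarrow$(1) is Fact~\ref{fact:sound}. For (1)$\Rightarrow$(3) we use the named case of the construction, and for Theorem~\ref{thm:cross} the constant-free case. In each of the algebras or pairs of algebras concerned, all tests are rules of the language, and every rule available for comparing $p$ and $q$ is a $(p,q)$-rule. Let $p=a\to b$ and $q=c\to d$.

Suppose that $p\sim q$, and let $e\neq d$ lie in the domain of $q$. The arrow $r:=c\to e$ differs from $q$, and by strong reflexivity it differs from $p$. By Lemma~\ref{lem:sep}, some test justifies $p$ and $q$ but not $r$. Lemma~\ref{lem:comp}(1) now yields $p\rt q$. By symmetry and inner symmetry of $\sim$, the other three arrow proportions follow in the same way. Thus $p::q$.

Suppose that $p\not\sim q$, so that $p\neq q$. Both $\sim$ and $::$ satisfy symmetry and inner symmetry. We may therefore assume first that the domain of $p$ is not larger than that of $q$, and then that $\deg d\leq\deg c$.

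If $b=d$, then $p^{-1}$ and $q^{-1}$ start at the same element. By Lemma~\ref{lem:sep}, some test justifies $p^{-1}$ but not $q^{-1}$. So $\Jus(p^{-1})\cap\Jus(q^{-1})\subsetneq\Jus(p^{-1})$, and $p^{-1}\rt q^{-1}$ fails by Lemma~\ref{lem:comp}(2).

If $b\neq d$, take $d'$ from Lemma~\ref{lem:competitor}, so that
\[
\Jus(p)\cap\Jus(q)\subseteq\Jus(p)\cap\Jus(c\to d').
\]
Apply Lemma~\ref{lem:sep} to $p\sim p$, with $r:=q$ and $P:=\{c\to d'\}$. It gives a test which justifies $p$ and $c\to d'$ but not $q$. The inclusion is thus strict, and $p\rt q$ fails by Lemma~\ref{lem:comp}(2).
\end{proof}

\section{Computable Operations}\label{sec:eff}

A relation is $\Pi^0_3$ iff it can be defined by a quantifier prefix $\forall\exists\forall$ followed by a decidable condition.

\begin{theorem}[Effective Representation Theorem]\label{thm:eff}
For an admissible relation $\sim$ on $A=\{0,1\}^\ast$, the following are equivalent:
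\begin{enumerate}
\item $\sim$ is $\Pi^0_3$.
\item $\sim$ is the proportion relation of an algebra on $A$ with a finite language and computable operations.
\item $\sim$ is the proportion relation of $(A,\cdot)$ for a polynomial-time computable binary operation.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (3)$\Rightarrow$(2) is trivial.

(2)$\Rightarrow$(1). That a rule justifies an arrow is a $\Sigma^0_1$ condition. Hence triviality of a rule, inclusion between the sets compared in Definition~\ref{def:prop}, and clause (a) of that definition are $\Pi^0_2$. The existence of a non-trivial common justification is $\Sigma^0_2$. Maximality says that, for every $d'$, one inclusion implies the opposite inclusion, and this is $\Pi^0_3$.

(1)$\Rightarrow$(3). We use the constant-free case of \S\ref{sec:construction}. Being infinite is a $\Pi^0_2$-complete property of computably enumerable sets \citep{Soare87}. So there are uniformly computably enumerable sets $W(p,q,m)$ such that $p\not\sim q$ iff $W(p,q,m)$ is infinite for some $m$. Let $G(p,q,m)$ consist of the first $|W(p,q,m)|$ rules in a fixed effective list of all rules with constants from $A$. Then \eqref{equ:gate} holds. Let $D_1,D_2,\ldots$ be an effective list in which every finite set of arrows appears infinitely often. The sets $I_r:=\{i\mid r\in D_i\}$ are independent. The availability of a request can now be certified by finite data, namely by witnesses and a finite part of an enumeration.

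We describe a machine $M$ which grants one request at a time. Fix a coding of tuples by strings which is computable, recognizable, and decodable in polynomial time, and in which a code is longer than its entries together. To grant a request, $M$ writes out its full data, including roots, degrees, and equations, with placeholders for the new copy or variables. If it finishes at time $T$, the $j$th placeholder receives the \emph{name} $\langle1,1^T,j\rangle$. All strings other than names of copies are roots. For roots $v,w$, the term $[v,w]$ is identified with the string $\langle0,v,w\rangle$. A root which is neither of this form nor the name of a variable is a generator of $S_0$.

Every root is then uniquely a term in generators and variables. The stage $S_k$ consists of the copies created by the first $k$ requests and of the roots whose variables all come from those requests. This agrees with the extensions of \S\ref{sec:construction}, and the union of the stages is $A$.

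The machine runs through all candidate requests together with candidate certificates, visiting each infinitely often. Before examining a candidate, it waits until its running time exceeds the lengths of all strings in it. A name issued at time $T$ is longer than $T$. So by then these strings belong to the current stage, and their roots, degrees, and products are determined by the requests already granted. The machine can therefore check the certificate, and it grants the request if the check succeeds. The resulting chain is complete, and by \S\ref{sec:proof} the proportion relation of $(A,\cdot)$ is $\sim$.

To compute $x\cdot y$, simulate $M$ for $|x|+|y|$ steps. This reveals whether $x$ and $y$ are copies, and it yields $\pi x$ and $\pi y$. If $[\pi x,\pi y]$ is a left-hand side of some request, then a variable of that request occurs in $\pi x$ or $\pi y$. Such a variable was created during the simulated time: either its name is part of $x$ or $y$, or it occurs in the root of a copy created during that time. It thus suffices to compare $[\pi x,\pi y]$ with the equations written so far. We output the corresponding right-hand side if there is a match, and $\langle0,\pi x,\pi y\rangle$ otherwise. All of this takes polynomial time.
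\end{proof}

\section{Transitivity}

An algebra is \emph{idempotent} iff it has no constant symbols and all its operations satisfy $h(x,\ldots,x)=x$. Lattices, semilattices, bands, and affine spaces are examples.

\begin{proposition}\label{prop:idem}
In a pair of idempotent algebras,
\[
p::q\quad\Leftrightarrow\quad\Jus(p)=\Jus(q)\ \text{ and }\ \Jus(p^{-1})=\Jus(q^{-1}).
\]
In particular, proportions are transitive within and across idempotent algebras.
\end{proposition}
\begin{proof}
Let $q=c\to d$. Every rule justifies $c\to c$. By Lemma~\ref{lem:comp}(2) with $d'=c$, the proportion $p\rt q$ therefore implies $\Jus(p)\subseteq\Jus(q)$. Applying this to all four arrow proportions gives one direction, and Lemma~\ref{lem:comp}(3) gives the other.
\end{proof}

The converse below needs much less than strong reflexivity. It applies, for instance, to the relation $\|a-b\|=\|c-d\|$ on $\mathbb R^n$. In this theorem the language may be infinite.

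\begin{theorem}[Transitivity Theorem]\label{thm:trans}
Let $\sim$ be a relation between the arrows of an infinite set $A$. Suppose that for all $a,b\in A$ there are $|A|$ elements $d$ with $(a\to b)\not\sim(a\to d)$. Then the following are equivalent:
\begin{enumerate}
\item $\sim$ is the proportion relation of an idempotent algebra on $A$.
\item $\sim$ is transitive and is the proportion relation of some algebra on $A$.
\item $\sim$ is an equivalence relation satisfying inner symmetry, and $\Delta:=\{a\to a\mid a\in A\}$ is one of its classes.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:idem} gives (1)$\Rightarrow$(2). For (2)$\Rightarrow$(3), only the last assertion needs proof. If $a:a::c:d$, then $c:c::c:d$ by inner reflexivity and transitivity, so $c=d$ by determinism.

Assume (3). Take two binary symbols $f_C,g_C$ for each class $C\neq\Delta$. Call a term \emph{normal} iff it has no subterm of the form $h(w,w)$. In an idempotent algebra, every term induces the same function as a normal term with the same variables. Consider systems of two equations $\{s=a,\ t=b\}$, where $s,t$ are distinct normal terms without constants and $a,b\in A$. Such a system is \emph{forbidden} iff it has the form $\{f_C(v,w)=x,\ g_C(v,w)=y\}$ with $(x\to y)\in C$. We will construct an idempotent algebra on $A$ such that
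\begin{enumerate}
\item[(i)] $(f_C(x,y)\to g_C(x,y))\notin C$ for all $C\neq\Delta$ and all $x,y\in A$;
\item[(ii)] every system which is not forbidden has a solution.
\end{enumerate}
This suffices. Indeed, the set of arrows justified by a rule is then $\Delta$, $A^2$, $A^2\setminus C$, or $A^2\setminus C^{-1}$ for some class $C$. Each of these sets is a union of classes. Moreover, $f_C(z_1,z_2)\to g_C(z_1,z_2)$ justifies exactly the arrows outside $C$. Hence $\Jus(p)=\Jus(q)$ iff $p\sim q$, and Proposition~\ref{prop:idem} gives (1).

Each set $N(a,C):=\{x\mid(a\to x)\notin C\}$ has cardinality $|A|$, and there are at most $|A|$ such sets. By choosing fresh points in a recursion of length $|A|$, we can partition $A$ into parts $A_k',A_k''$, $k\in\mathbb N$, each of which meets every $N(a,C)$ in $|A|$ points. Starting from the empty set, at step $k$ we extend the current algebra $S$ by $A_k'\cup A_k''$ as follows.

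Write all non-forbidden systems with right-hand sides in $S$ in pairwise disjoint new variables, and add $|A|$ spare variables. In each system $\{s=a,\ t=b\}$, choose the notation so that $s$ is not a subterm of $t$. Let $\hat s$ arise from $s$ by replacing all occurrences of $t$ by $b$, and impose the equations $t=b$ and $\hat s=a$. The term $\hat s$ is normal, because the replacement can be undone. It contains a variable, because the only normal term built from $b$ alone is $b$. Neither of $t,\hat s$ is a subterm of the other, since $t$ has no constants.

The new elements are all non-ground terms over $S$ in the new variables. For each operation symbol $h$, put $h(x,x):=x$. For $x\neq y$ not both in $S$, let $h(x,y)$ be the corresponding right-hand side if this term is a left-hand side, and the term itself otherwise. Assign to each variable itself, unless it is a left-hand side, in which case assign its right-hand side. As in Lemma~\ref{lem:ext}, this assignment solves all the systems.

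It remains to secure (i) for $x\neq y$ not both in $S$. If both values $f_C(x,y)$ and $g_C(x,y)$ lie in $S$, the two terms are the left-hand sides $t,\hat s$ of one system. They contain the same constants, hence none, so $\hat s=s$. Then (i) holds because the system is not forbidden. In the other cases we use the freedom in identifying new terms with elements of $A$. List the new terms other than variables in order type $|A|$, and give each an unused label from $A_k'$. A term is one of the two values in at most one of the remaining instances of (i). If the other value is old or already labelled, that instance restricts the label to a set $N(a,C)$ or $N(a,C^{-1})$. Fewer than $|A|$ labels have been used, so a suitable one exists. Finally, map the $|A|$ variables bijectively onto the unused part of $A_k'\cup A_k''$.

The union of these algebras has universe $A$ and satisfies (i) and (ii).
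\end{proof}

\section{Limits of Representation}\label{sec:limits}

The cardinality bound in Theorem~\ref{thm:cross} is optimal.

\begin{proposition}
An algebra of a countable language whose proportion relation is strongly reflexive has at most $2^{\aleph_0}$ elements.
\end{proposition}
\begin{proof}
There are countably many rules. For fixed $a$, the map $b\mapsto(\Jus(a\to b),\Jus(b\to a))$ is injective by Lemma~\ref{lem:comp}(3) and strong reflexivity.
\end{proof}

Our construction defeats unwanted proportions by an endless supply of competitors. In a finite algebra some competitor is always maximal, and this forces proportions which the axioms do not predict.

\begin{proposition}\label{prop:finite}
On $\{0,1,2\}$, let $(a\to b)\sim(c\to d)$ iff $\{a,b\}=\{c,d\}$, or $a=b$ and $c=d$. This relation is admissible and satisfies central permutation, but it is not the proportion relation of any named algebra on $\{0,1,2\}$.
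\end{proposition}
\begin{proof}
The axioms are immediate. Suppose that a named algebra realizes $\sim$. Call a unary polynomial function a \emph{swap} iff it has exactly two values and interchanges them.

We first show that a unary polynomial $u$ having a value $b$ with $u(b)\neq b$ is a swap. Let $d\neq b$ be any other value of $u$. Choose $a\in u^{-1}(b)$ and $c\in u^{-1}(d)$ so that $\Jus(b\to a)\cap\Jus(d\to c)$ is maximal. This set contains the non-trivial rule $u(z)\to z$, so it cannot be enlarged by moving $a$ or $c$ out of its fibre either. Thus $b\to a\rt d\to c$ and $d\to c\rt b\to a$. The other two arrow proportions follow from Lemma~\ref{lem:comp}(1) and the rule $z\to u(z)$. Hence $a:b::c:d$. Since $a\neq b$ and $b\neq d$, we get $a=d$ and $c=b$. In particular $d=u(b)$, so $u$ is a swap.

Next, every element $b$ is a value of a swap. Take $a\neq b$. We have $a\to b\rt b\to a$, while the rule $z\to b$ justifies $a\to b$ and $b\to b$ but not $b\to a$. By Lemma~\ref{lem:comp}(2), some rule justifies $a\to b$ and $b\to a$ but not $b\to b$. Both of its sides take the value $b$, and one of them does not do so at $(b,\ldots,b)$. Start from a tuple at which that side has the value $b$, and change the entries to $b$ one at a time. The first change of value yields a unary polynomial $u$ which has $b$ as a value and satisfies $u(b)\neq b$.

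After renaming, we therefore have swaps $u$ and $v$ with values $\{0,1\}$ and $\{1,2\}$, respectively. If $u(2)=1$, then $v(z)\to u(v(z))$ justifies exactly $1\to0$ and $2\to1$. This rule and its reverse give $1:0::2:1$ by Lemma~\ref{lem:comp}(1), which is impossible. So $u(2)=0$, and symmetrically $v(0)=2$. Now the rules $u(z)\to v(z)$ and $u(u(z))\to v(v(z))$ justify exactly
\[
\{0\to1,\ 0\to2,\ 1\to2\}\qquad\text{and}\qquad\{0\to1,\ 1\to1,\ 1\to2\},
\]
respectively. Only $0\to1$ and $1\to2$ are justified by both. The two rules and their reverses give $0:1::1:2$ by Lemma~\ref{lem:comp}(1), a contradiction.
\end{proof}

\section{Related Work}

The proportion relation studied here is due to \citet{Antic22}. That paper proves its basic laws, refutes several others by counter-examples, and compares it with earlier models for sets and numbers. Abstract sets with a reflexive, symmetric, and inner symmetric proportion relation are called \emph{proportoids} in \citet{AnticProportoids}, where \S14 introduces their representation by algebras. In that terminology, Theorem~\ref{thm:rep} determines which infinite proportoids are represented by named algebras.

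The closest earlier results concern individual models. The two-element models of \citet{Klein82} and \citet{Miclet09} are obtained in \citet{AnticBoolean}. Difference proportions on $\mathbb N$ are exactly the proportions of the successor function \citep{AnticMonounary}. Difference and geometric proportions also arise when the rules are restricted to a one-variable fragment \citep{AnticII}. These representations use natural operations, whereas ours are built for the purpose. In return, ours cover every admissible relation on an infinite set and use the unrestricted definition. We are not aware of an earlier general representation theorem. For the word proportions of \citet{Stroppa06}, Corollary~\ref{cor:nondeg} gives exact agreement on all quadruples with $a\neq c$ and $b\neq d$.

Several of our tools are classical. Building an algebra by repeatedly adjoining partial operations and completing them freely is familiar from the representation of congruence lattices by \citet{Gratzer63}. Adjoining a copy which multiplies like its original is the inflation of semigroup theory \citep{Clifford61}. Large independent families are due to Fichtenholz and Kantorovich and, in general, to \citet{Hausdorff36}. Padding names with running times is a standard device for polynomial-time structures \citep{Cenzer91}. What is specific to analogical proportions is the use of copies as competitors, together with the Test Lemma, which shows that this disturbs no wanted proportion.

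\section{Future Work}

Our theorems leave two parts of the representation problem open.

\begin{problem}
Characterize the proportion relations of finite named algebras. By Proposition~\ref{prop:finite}, admissibility is not sufficient.
\end{problem}

\begin{problem}
Characterize the proportion relations of arbitrary infinite algebras, without strong reflexivity or the hypotheses of Theorem~\ref{thm:trans}.
\end{problem}

One may also ask how well behaved the representing operation can be. Is every admissible relation on a countably infinite set realized by an associative operation? Which admissible relations on $\mathbb R^n$ are realized by a continuous one? A negative answer to the first question would reveal laws of analogy that are peculiar to semigroups.

\section{Conclusion}

For infinite algebras with named elements, five elementary axioms describe exactly the relations that arise from maximal sets of justifications, and one binary operation produces all of them. This supports the generality of the algebraic framework, since no admissible model on an infinite domain lies outside it. It also shows where the content of the framework lies: in this setting, any law beyond the five axioms must come from the choice of operations.

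\end{document}
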